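\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setX}{\mathbb{X}}
\newcommand{\setD}{\mathbb{D}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}

\title{The Design Order Needed for Least-Squares Tomography\\ of Matrix Product Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin et al.\ showed that constrained least squares recovers an $n$-qudit matrix product operator (MPO) state of bond dimension $r$ to Frobenius error $\epsilon$ from $O(nd^2r^2\log n/\epsilon^2)$ copies, measured with a spherical $t$-design of sufficiently high order. Their condition on $t$ involves a coherence parameter that can be exponentially large, and they regard it as mainly technical.

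We show that a high order is necessary, and we determine it. The least $t$ for which the guarantee holds on every exact $t$-design is $\Theta(nd^2r^2\log n/\log(1/\epsilon))$. This is proved for large $n$ and $e^{-n^{1/4}}\le\epsilon\le1/2$, when either $d$ and $r$ are fixed, or $r\ge5$ and $\epsilon\le1/(nd^2r^2)$. For fixed $d,r,\epsilon$ and $3\le t\le n$, least squares needs $\exp(\Theta(n\log t/t))$ copies in the worst case over $t$-designs, even with a positivity constraint, although a median-of-means estimator needs only $O(n\log n)$. Finally, we show that the spectral estimator based on the tensor-train SVD needs $\Omega(d^{n-1}/r)$ copies even with Haar-random measurements. This disproves polynomial guarantees that have been stated for it.
\end{abstract}

\section{Introduction}

A state of $n$ qudits is a positive semidefinite matrix of unit trace and size $D=d^n$. Estimating a general state takes exponentially many copies, so tomography of large systems relies on structure. A matrix $\rho$ is a matrix product operator (MPO) of bond dimension at most $r$ if
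\begin{equation}\label{eq:mpo}
\rho(i_1\cdots i_n,j_1\cdots j_n)=X_1^{i_1,j_1}\cdots X_n^{i_n,j_n},
\end{equation}
where the factors have at most $r$ rows and columns. Equivalently, the unfolding of $\rho$ across each cut of the chain has rank at most $r$ \cite{Ose}. The representation has at most $P=nd^2r^2$ parameters.

Qin, Jameson, Goldar, Wakin, Gong and Zhu \cite{Qin} measure each copy with a spherical $t$-design and fit an MPO by least squares. Their Theorem~2 gives Frobenius error $\epsilon$ from $M=O(P\log n/\epsilon^2)$ copies, provided that
\begin{equation}\label{eq:old}
t\ \ge\ 6+\frac{2\theta\beta}{\log(1/(4\theta))},\qquad \theta=O(\epsilon).
\end{equation}
Here $\beta$ measures the largest correlation between a design vector and a normalized MPO. It is of order $d^n$ as soon as the design contains one product vector. The authors describe \eqref{eq:old} as primarily technical, and note that $t=7$ satisfies it once $\epsilon$ is small enough. Related papers state least-squares guarantees already for $3$-designs \cite[Table~II]{PCS}, \cite[Theorem~1]{Fact}. Polynomial guarantees have also been stated for a one-step spectral estimator \cite[Theorem~4]{Qin}, \cite[Theorem~4]{PCS}.

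\subsection{Main contributions}

We address two questions.
\begin{enumerate}
\item {\it How far can the design order in \eqref{eq:old} be lowered, and how many copies does least squares need below that order?}
\item {\it Can the spectral estimator be made as sample-efficient as least squares by using a good enough design?}
\end{enumerate}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Copies needed for Frobenius error $\epsilon\le1/2$, with $d,r,\epsilon$ fixed and $n$ large.}
\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
POVM & Estimator & Copies & Result\\ \hline
worst $2$-design ($d$ prime) & any & $\Omega(d^n)$ & Proposition~\ref{prop:other}\\
every $3$-design & median of means & $O(n\log n)$ & Proposition~\ref{prop:other}\\
stabilizer states ($d=2$, $r\ge2$) & least squares & $\Omega(2^{n/2}/n^2)$ & Corollary~\ref{cor:stab}\\
worst $t$-design, $3\le t\le n$ & least squares & $\exp(\Theta(n\log t/t))$ & Corollary~\ref{cor:main}\\
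every $t$-design, $t\ge Cn\log n$ & least squares & $O(n\log n)$ & Theorem~\ref{thm:upper}\\
uniform (Haar) & spectral & $\Omega(d^n)$ & Theorem~\ref{thm:svd}\\ \hline
\end{tabular}
\end{table}

{\it Our first contribution, in Section~\ref{sec:ls}, is a set of matching bounds on the design order.} We prove that $\theta\beta$ in \eqref{eq:old} can be replaced by $O(P\log n)$ for every design. We then construct exact, equally weighted designs which show that this is optimal in the ranges given in the abstract. The same constructions determine the exponent of the sample complexity below the threshold; see Table~\ref{tab}. In particular, for $r\ge5$ and $d,r$ polynomial in $n$, least squares has polynomial sample complexity on all $t$-designs exactly when $t=\Omega(P)$. So the order of the design must grow like the number of parameters. These results are consistent with \cite[Theorem~2]{Qin}, because our designs have large $\beta$.

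{\it Our second contribution, in Section~\ref{sec:svd}, is a negative answer to the second question.} The spectral estimator needs exponentially many copies of a product state even for the uniform POVM, which is a design of every order.

The closest earlier results that we know concern other problems. Lecu\'e and Mendelson \cite{LM} showed that a nearly logarithmic number of moments is needed for sparse recovery by basis pursuit, using rare large entries. Helsen and Walter \cite{HW} showed that Clifford shadows have heavy tails. Low \cite{Low} proved that states from designs of high order have small overlap with all product states; our constructions go in the opposite direction. Cho, Oh and Kim \cite{COK} showed that approximate designs need not inherit the learning guarantees of exact ones, whereas our designs are exact.

Our construction combines the Hermite expansion of a spiked Gaussian model (see \cite{KWB}) with the duality and hypercontractivity argument that O'Donnell and Zhao \cite{OZ} used for $k$-wise uniformity. We choose the H\"older exponent separately in each degree, which allows orders $t$ far larger than $\log D$.

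\subsection{Notation}

Throughout, $n,d,t\ge2$, $r\ge1$, and
\[
D=d^n,\qquad P=nd^2r^2,\qquad H=P\log n.
\]
We write $\ip AB=\tr(A^\dagger B)$ and use $\|\cdot\|_F$ for the Frobenius norm. The Euclidean and spectral norms are $\|\cdot\|$, and $\|X\|_k=(\E|X|^k)^{1/k}$ for a random variable $X$. The letters $c,C$ denote positive absolute constants whose values may change.

The set $\setX_r$ consists of the Hermitian unit-trace MPOs of bond dimension at most $r$. An MPO state is a positive semidefinite element of $\setX_r$. The set $\setD$ consists of the Hermitian traceless MPOs $Z$ of bond dimension at most $2r$ with $\|Z\|_F\le1$. Both sets are closed. We put $\|A\|_\setD=\max_{Z\in\setD}|\ip AZ|$.

\section{Design POVMs and Least Squares}

Unit vectors $v_1,\dots,v_K\in\C^D$ form a \emph{$t$-design} if the average of $(v_kv_k^\dagger)^{\otimes t}$ equals its Haar average. The induced POVM returns the vector $v_k$ with probability $p_k(\rho)=\frac DKv_k^\dagger\rho v_k$. The \emph{uniform POVM} returns $w$ with density $Dw^\dagger\rho w$ relative to Haar measure, and amounts to measuring each copy in a fresh Haar-random basis. Lemma~\ref{lem:mom} below also applies to it. For unit-trace Hermitian $\rho,\sigma$, the $2$-design property gives
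\begin{equation}\label{eq:iso}
K\sum_kp_k(\rho)p_k(\sigma)=\frac D{D+1}\big(1+\ip\rho\sigma\big).
\end{equation}

Let $w_1,\dots,w_M$ be the outcomes on $M$ copies of $\rho^\star$, with empirical frequencies $\wh p_k$. The estimator of \cite{Qin} minimizes $\sum_k(p_k(\sigma)-\wh p_k)^2$ over $\sigma\in\setX_r$. Expanding the square with \eqref{eq:iso} shows, as in \cite{GKKT}, that it is a projection:
\begin{equation}\label{eq:ls}
\wh\rho\in\operatorname*{arg\,min}_{\sigma\in\setX_r}\|\sigma-Y\|_F,\qquad Y=\frac{D+1}M\sum_{i=1}^Mw_iw_i^\dagger-I.
\end{equation}
Our statements about $\wh\rho$ apply to every minimizer. If $\rho^\star\in\setX_r$, comparing $\wh\rho$ with $\rho^\star$ gives
\begin{equation}\label{eq:basic}
\|\wh\rho-\rho^\star\|_F\le2\|Y-\rho^\star\|_\setD .
\end{equation}

\begin{lemma}\label{lem:mom}
Let $w$ be the outcome of a $t$-design POVM on any state $\rho^\star$. For $Z\in\setD$ put $X=(D+1)w^\dagger Zw$. Then $\E X=\ip Z{\rho^\star}$, $\E|X|\le2$, and $\E X^k\le(k+1)!$ for even $k\le t-1$. A set containing a fraction $\eta$ of the design has probability at most $\sqrt{2\eta}$.
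\end{lemma}
\begin{proof}
As in \cite[Appendix~D]{Qin}, for $k\le t-1$,
\[
\E X^k=\frac{(D+1)^k}{(D+1)\cdots(D+k)}\sum_{\pi\in S_{k+1}}\tr\big(W_\pi(Z^{\otimes k}\otimes\rho^\star)\big),
\]
where $W_\pi$ permutes the tensor factors. Each summand is a product of terms $\tr(Z^j)$ with $j\ge1$ and one term $\tr(Z^j\rho^\star)$, all of modulus at most one. This gives the mean and the even moments. Under the uniform distribution on the design, both $X$ and the density $Dw^\dagger\rho^\star w$ have second moment at most $2$. The other two claims follow by Cauchy--Schwarz.
\end{proof}

In place of a covering argument, we approximate the norm $\|\cdot\|_\setD$ by a polynomial, following Barvinok \cite{Bar}.

\begin{lemma}\label{lem:norm}
For every even $k\ge2$ there is a set $\setD_k\subset\setD$ such that, for all Hermitian $A$,
\[
\|A\|_\setD^k\le\sum_{Z\in\setD_k}\ip AZ^k,\qquad \log|\setD_k|\le4P\log\Big(e+\frac{ek}{4d^2r^2}\Big).
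\]
In particular, there is $\setD_*\subset\setD$ with $\log|\setD_*|\le CH$ and $\|A\|_\setD\le C\max_{Z\in\setD_*}|\ip AZ|$.
\end{lemma}
\begin{proof}
By \eqref{eq:mpo}, $Z^{\otimes k}$ is homogeneous of degree $k$ in each of $n$ groups of at most $s=4d^2r^2$ variables. The span of these tensors therefore has dimension at most $\binom{s+k-1}k^n\le(e+ek/s)^{sn}$. Choose a basis of the real span from the compact set $\{Z^{\otimes k}:Z\in\setD\}$, with determinant of largest modulus. By Cramer's rule, every $Z^{\otimes k}$ has coefficients in $[-1,1]$ in this basis. Pairing with $A^{\otimes k}$ proves the first claim. For the second, take $H\le k\le H+2$.
\end{proof}

\section{The Design Order Needed for Stable Recovery}\label{sec:ls}

\paragraph*{One coherent outcome is enough}
Define the coherence of a unit vector by
\[
\kappa(w)=\max\big\{(D+1)w^\dagger Zw:\ I/D+Z\in\setX_r,\ \|Z\|_F\le1\big\}.
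\]
This is a continuous function of $w$. If one outcome has coherence much larger than $M$, least squares gains more by fitting that outcome than by fitting the state.

\begin{lemma}\label{lem:spike}
Suppose that all but a fraction $10^{-3}$ of the vectors of a $2$-design satisfy $\kappa\ge\kappa_0$. Then for every state $\rho^\star$ and every $M\le\kappa_0/(60n^2)$, we have $\|\wh\rho-\rho^\star\|_F\ge1$ with probability at least $0.9$.
\end{lemma}

The proof is in Appendix~\ref{app:spike}. The lemma already applies to random Clifford measurements, whose outcomes are the stabilizer states. These form a $3$-design \cite{KG}.

\begin{cor}\label{cor:stab}
Let $d=2$ and $r\ge2$. For the stabilizer POVM, the conclusion of Lemma~\ref{lem:spike} holds for all $M\le2^{n/2}/(60n^2)$.
\end{cor}
\begin{proof}
Every stabilizer state $w$ is fixed by a traceless signed Pauli matrix $Q$, which has bond dimension one. Taking $Z=Q/\sqrt D$ gives $\kappa(w)\ge\sqrt D$.
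\end{proof}

\paragraph*{Main results}
The next theorem shows that large coherence persists in exact designs of much higher order.

\begin{theorem}[Designs on which every state fails]\label{thm:all}
Let $r\ge5$, $h=\lceil\log_dr\rceil$ and $n\ge8h$. For every $t\ge2$ there is a $t$-design with the following property. For every state $\rho^\star$ and every
\begin{equation}\label{eq:low}
M\le\frac c{n^2t^{3/2}}\exp\bigg(\frac{cP}t\log\Big(1+\frac t{hd^2r^2}\Big)\bigg),
\end{equation}
we have $\|\wh\rho-\rho^\star\|_F\ge1$ with probability at least $0.9$.
\end{theorem}

The proof is in Appendix~\ref{app:all}. We correlate two blocks of a Gaussian vector through a random MPO, and then repair the moments by changing the distribution slightly.

Theorem~\ref{thm:all} uses the nonphysical matrices in $\setX_r$, and it loses polynomial factors. A second construction avoids both drawbacks. In exchange, its exponent does not grow with $d$ or $r$, and the design depends on $M$.

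\begin{theorem}[Positivity does not help]\label{thm:psd}
Let $\Gamma=(n-1)\log(1+2t)/(4t)$. If $\Gamma\ge18$ and $H\le M\le cte^\Gamma$, there is a $t$-design with the following property for $\rho^\star=|1\cdots1\rangle\langle1\cdots1|$. With probability greater than $1/3$, some pure product state has smaller least-squares loss than every $\sigma\in\setX_r$ with $\|\sigma-\rho^\star\|_F\le1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:psd}. It follows that least squares fails over every closed subset of $\setX_r$ that contains the pure product states. Examples are the MPO states and the pure matrix product states. Taking $t=3$ shows that the second- and third-moment hypotheses of \cite[Theorem~1]{Fact} do not suffice for its conclusion.

\paragraph*{Upper bounds}
The following guarantees involve no coherence parameter. Since they rest on \eqref{eq:basic}, they also hold for least squares over any closed subset of $\setX_r$ that contains $\rho^\star$.

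\begin{theorem}[Stable recovery with every $t$-design]\label{thm:upper}
Let $0<\epsilon\le1/2$, and measure an MPO state with any $t$-design. Then $\|\wh\rho-\rho^\star\|_F\le\epsilon$ holds
\begin{enumerate}
\item[(a)] with probability at least $0.9$, if $t\ge3$ and
\[
M\ge\frac{Ct^3}{\epsilon^2}\exp\bigg(\frac{CP}t\log\Big(2+\frac t{d^2r^2}\Big)\bigg);
\]
\item[(b)] with probability at least $1-e^{-H}$, if $t\ge5+CH/\log(1/\epsilon)$ and $M\ge C_0H/\epsilon^2$. Here $C_0\ge1$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $t\ge2h^2d^2r^2$, the exponents in (a) and \eqref{eq:low} agree up to an absolute constant.

Let $M_{\rm LS}(t,\epsilon)$ be the least $M_0$ such that, for all $M\ge M_0$, all $t$-designs and all MPO states, $\|\wh\rho-\rho^\star\|_F\le\epsilon$ with probability at least $2/3$. This quantity is nonincreasing in $t$. Let $t^\star(\epsilon)$ be the least $t$ with $M_{\rm LS}(t,\epsilon)\le\lceil C_0H/\epsilon^2\rceil$. Any larger constant may be used in place of $C_0$.

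\begin{cor}\label{cor:main}
The following hold for sufficiently large $n$.
\begin{enumerate}
\item[(i)] Let $e^{-n^{1/4}}\le\epsilon\le1/2$. If $r\ge5$ and $\epsilon\le1/P$, then, with absolute constants,
\[
t^\star(\epsilon)=\Theta\bigg(\frac{nd^2r^2\log n}{\log(1/\epsilon)}\bigg).
\]
For any fixed $d$ and $r$, the same holds on the whole range of $\epsilon$, with constants depending on $d,r$.
\item[(ii)] For fixed $d,r$ and $\epsilon\le1/2$, and $3\le t\le n$, we have $\log M_{\rm LS}(t,\epsilon)=\Theta(n\log t/t)$.
\item[(iii)] Let $r\ge5$, let $d,r\le n^{O(1)}$, and fix $\epsilon\le1/2$. Then $M_{\rm LS}(t,\epsilon)$ is polynomially bounded in $n$ if and only if $t=\Omega(nd^2r^2)$.
\end{enumerate}
The statements for fixed $d,r$ also hold for least squares over MPO states.
\end{cor}

The proof is in Appendix~\ref{app:cor}.

\paragraph*{Other estimators}
For comparison, the threshold is $t=3$ when the estimator is unrestricted. Part (a) below is a routine use of the median-of-means shadows of Huang, Kueng and Preskill \cite{HKP}.

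\begin{prop}\label{prop:other}
(a) For every $3$-design, some estimator recovers every MPO state to error $\epsilon\le1/2$ with probability at least $2/3$ from $O(H/\epsilon^2)$ copies. (b) For prime $d$ there is a $2$-design on which every estimator needs at least $(D+1)/3$ copies to do so, even for $r=1$.
\end{prop}
\begin{proof}
(a) The variances in Lemma~\ref{lem:mom} are at most $6$. Hence median of means estimates $\ip Z{\rho^\star}$ within $c\epsilon$ for all $Z\in\setD_*$ simultaneously. Output any $\sigma\in\setX_r$ that agrees with the estimates to this accuracy. Lemma~\ref{lem:norm} gives $\|\sigma-\rho^\star\|_F=\|\sigma-\rho^\star\|_\setD\le\epsilon$.

(b) Take $D+1$ mutually unbiased bases, one of them the computational basis. They form a $2$-design \cite{KR}. Two computational basis states are at distance $\sqrt2$, but their outcome distributions are at total variation distance $1/(D+1)$. Success on both requires $M/(D+1)\ge1/3$.
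\end{proof}

\section{The Spectral Method}\label{sec:svd}

The spectral method replaces the projection in \eqref{eq:ls} by the tensor-train SVD (TT-SVD) \cite{Ose}. Its input is $Y+\alpha I$, with $\alpha=1$ in \cite{Qin} and $\alpha=0$ in \cite{PCS}. Step $j$ selects a space $\mathcal L_j\subset\mathcal L_{j-1}\otimes\C^{d\times d}$ of operators on the first $j$ sites, of dimension at most $r$. This is the leading left singular space of the $j$th unfolding, after projection onto $\mathcal L_{j-1}\otimes\C^{d\times d}$. We assume that any ties are broken using only the left Gram matrices of the first $j$ unfoldings.

The output $S$ lies in $\mathcal L_j\otimes\C^{d^{n-j}\times d^{n-j}}$ for every $j<n$. It is then divided by its trace, or its eigenvalues are projected onto the simplex.

\begin{theorem}\label{thm:svd}
Measure with the uniform POVM, or with any $2$-design rotated by a Haar-random unitary. Fix $\alpha\in\mathbb R$ and $M\le cd^{n-1}/r$.
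\begin{enumerate}
\item[(a)] There is a pure product state $\rho^\star$ such that, with probability at least $0.9$, every linear combination of $S$ and $I$ is at Frobenius distance at least $1/\sqrt2$ from $\rho^\star$.
\item[(b)] If $d=2$, $r=1$ and $S$ is Hermitian, the same holds for every matrix obtained by applying a function to the eigenvalues of $S$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:svd}. Since $\beta\le D$, every rotation of a design of sufficiently large order satisfies \eqref{eq:old}. Theorem~\ref{thm:svd} therefore contradicts \cite[Theorem~4]{Qin}, and part (b) contradicts \cite[Theorem~4]{PCS}. Both assert error $O(\sqrt{nH/M})$. The step that fails in \cite[Appendix~F]{Qin} applies the quasi-optimality of TT-SVD in a norm restricted to MPO directions. That property holds in the full Frobenius norm, in which the noise has size of order $D/\sqrt M$.

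\section{Conclusion}

Third moments of the measurement suffice for sample-efficient MPO tomography, but not for the least-squares estimator. In the ranges of Corollary~\ref{cor:main}, least squares attains the rate of \cite{Qin} on all $t$-designs only from order $\Theta(nd^2r^2\log n/\log(1/\epsilon))$ onward. Designs of low order should therefore be paired with a robust estimator, and no design order alone guarantees that the TT-SVD estimator is sample-efficient. We have not determined the constant in the exponent $\Theta(n\log t/t)$. The exact order of $t^\star(\epsilon)$ also remains open when $\epsilon$ is constant and $d$ or $r$ grows.

\appendices

\section{Proof of Lemma \ref{lem:spike}}\label{app:spike}

\paragraph*{Step 1: A deterministic inequality}
By \eqref{eq:ls}, $\wh\rho$ maximizes
\[
G(\sigma)=2\ip Y{\sigma-I/D}-\|\sigma-I/D\|_F^2
\]
over $\setX_r$. Put $\Delta=\wh\rho-I/D$. We claim that
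\begin{equation}\label{eq:gain}
G(\wh\rho)\le9n^2\|\Delta\|_F^2 .
\end{equation}
Let $\mathcal E_\ell$ trace out site $\ell$ and replace it by $I/d$. These maps are commuting orthogonal projections. So the matrices $\Delta_\ell=\mathcal E_1\cdots\mathcal E_{\ell-1}(1-\mathcal E_\ell)\wh\rho$ are mutually orthogonal and sum to $\Delta$. Put $a_\ell=\sum_{j\ge\ell}\ip Y{\Delta_j}$. Since $G(\wh\rho)\le2a_1$, we may assume $a_1>0$.

The numbers $\max(a_\ell,0)$ go from $a_1$ to $a_{n+1}=0$. Hence some $\ell$ has $a_\ell>0$ and $\ip Y{\Delta_\ell}\ge a_1/n$. Consider
\[
\sigma=\mathcal E_1\cdots\mathcal E_{\ell-1}\big(1+2n(1-\mathcal E_\ell)\big)\wh\rho=I/D+2n\Delta_\ell+\sum_{j\ge\ell}\Delta_j .
\]
Single-site linear maps do not increase bond dimensions, and these maps preserve trace and Hermiticity. Thus $\sigma\in\setX_r$, and
\[
4a_1-(2n+1)^2\|\Delta\|_F^2\le G(\sigma)\le G(\wh\rho)\le2a_1 .
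\]
This gives $2a_1\le9n^2\|\Delta\|_F^2$, proving \eqref{eq:gain}.

\paragraph*{Step 2: The first outcome}
By Lemma~\ref{lem:mom}, $\kappa(w_1)\ge\kappa_0$ with probability at least $0.95$. Let $Z\in\setD$ attain $\kappa(w_1)$. The other outcomes are independent of $Z$. By Lemma~\ref{lem:mom} and Markov's inequality, their contribution to $\ip YZ$ has modulus at most $40$ with probability at least $0.95$. On both events,
\[
G(\wh\rho)\ge G(I/D+Z)\ge2(60n^2-40)-1\ge36n^2 .
\]
Then \eqref{eq:gain} gives $\|\Delta\|_F\ge2$, while $\|\rho^\star-I/D\|_F\le1$. \qed

\section{Hiding a Spike in an Exact Design}\label{app:hide}

Let $g\in\C^D$ have independent standard normal real and imaginary parts, and let $\gamma$ be its law. Polynomials are taken in these $2D$ real coordinates, and $\gamma(f)$ denotes an integral. We use two published results.

\emph{Hypercontractivity} \cite[Chapter~5]{Jan}. A real polynomial $f$ of degree at most $s$ satisfies $\|f\|_p\le(p-1)^{s/2}\|f\|_2$ under $\gamma$, for $p\ge2$. Together with $\|f\|_2^3\le\|f\|_1\|f\|_4^2$, this gives $\|f\|_2\le3^s\|f\|_1$.

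\emph{Averaging sets} \cite{SZ}. Given a probability measure of full support on a path-connected space and finitely many continuous integrable functions, there is a finite set on which the average of each function equals its integral.

Fix $\eta=10^{-8}$. Write $g=g_0+g_1$, where $g_0$ is the component in $\mathcal H_0=|0\rangle\otimes\C^{D/d}$ and $g_1\perp\mathcal H_0$. Let $A,A'$ be independent copies of a bounded random affine map $\mathcal H_0^\perp\to\mathcal H_0$, independent of $g$. Put $u=A(g_1)$ and $u'=A'(g_1)$, and let $\nu$ be the law of $g+u$.

\begin{lemma}\label{lem:hide}
Suppose that $t^2\le D$ and, with $s=4t$,
\begin{equation}\label{eq:overlap}
\|u^\dagger u'\|_k\le\frac{\eta^2k^3}{400s^2}\qquad(k=1,\dots,s).
\end{equation}
Let $\mathcal G\subset\C^D\setminus\{0\}$ be a Borel set with $\nu(\mathcal G)\ge1-\eta$, and let $0<q\le1-\eta$. Then there is a probability measure $\bar\mu$ on the unit sphere with two properties.
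\begin{enumerate}
\item[(a)] It is a weak limit of uniform distributions on finite $t$-designs.
\item[(b)] For every state $\rho$, the outcome law $Dw^\dagger\rho w\,d\bar\mu(w)$ dominates the sum of two measures. One is $1-q-q\eta$ times the outcome law of the uniform POVM. The other has mass at least $q(1-5\sqrt\eta)$ and is carried by $\{x/\|x\|:x\in\mathcal G\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Polynomials barely see the spike.} Let $f$ be a real polynomial of degree at most $s$. For fixed $u$, the density of $g_0+u$ relative to the law of $g_0$ has the degree-$k$ Hermite component
\[
\ell_k(g_0,u)=\frac{\|u\|^k}{k!}\,{\rm He}_k\Big(\frac{\operatorname{Re}u^\dagger g_0}{\|u\|}\Big).
\]
This is a polynomial of degree $k$ in each of $g_0$ and $u$. It satisfies $\E_{g_0}[\ell_k(g_0,u)\ell_k(g_0,u')]=(\operatorname{Re}u^\dagger u')^k/k!$. Therefore $L_k(g)=\E_A\ell_k(g_0,A(g_1))$ is a polynomial of degree at most $2k$, and
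\[
\nu(f)-\gamma(f)=\sum_{k=1}^s\gamma(fL_k),\qquad \|L_k\|_2^2\le\frac{\|u^\dagger u'\|_k^k}{k!}.
\]
In the $k$th term, apply H\"older's inequality with $p=2s/k\ge2$ and its conjugate exponent $p'$. Hypercontractivity and interpolation give
\[
\|L_k\|_p\le(2s/k)^k\|L_k\|_2,\qquad \|f\|_{p'}\le\|f\|_1^{1-k/s}\|f\|_2^{k/s}\le3^k\|f\|_1 .
\]
Using $k!\ge(k/e)^k$ and \eqref{eq:overlap}, we obtain
\[
|\nu(f)-\gamma(f)|\le\|f\|_1\sum_{k=1}^s\Big(\frac{36es^2\|u^\dagger u'\|_k}{k^3}\Big)^{k/2}\le\|f\|_1\sum_{k\ge1}(\eta/2)^k\le\eta\|f\|_1 .
\]

\emph{Step 2: Exact moments.} By the Hahn--Banach theorem in $L^1(\gamma)$, there is a function $\xi$ with $|\xi|\le\eta$ such that
\begin{equation}\label{eq:xi}
\nu(f)=\gamma\big((1+\xi)f\big)\qquad\text{whenever }\deg f\le s.
\end{equation}
Hence $\mu=q\nu+(1-q-q\xi)\gamma$ is a probability measure with the moments of $\gamma$ up to degree $s$. Weight $\mu$ by $\|x\|^{2t}/\E\|g\|^{2t}$, and let $\bar\mu$ be the image under $x\mapsto x/\|x\|$. The $\bar\mu$-average of $(ww^\dagger)^{\otimes t}$ is then the Haar average.

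Since $1-q-q\eta>0$, the measure $\bar\mu$ has full support. Take an averaging set for all polynomials of degree at most $j$. For $j\ge2t$ it is a $t$-design, and its uniform distribution converges weakly to $\bar\mu$ as $j\to\infty$. This proves (a).

\emph{Step 3: The outcome law.} The outcome law is the image of $\omega\,d\mu$, where
\[
\omega(x)=D\,x^\dagger\rho x\,\|x\|^{2t-2}/\E\|g\|^{2t}.
\]
The image of $\omega\,d\gamma$ is the outcome law of the uniform POVM. The length and direction of $g$ are independent, so
\[
\gamma(\omega^2)\le2\prod_{i=0}^{t-1}\frac{D+t+i}{D+i}\le2e.
\]
By \eqref{eq:xi}, $\nu(\omega)\ge1-\eta$ and $\nu(\omega^2)\le11$. Cauchy--Schwarz gives $\nu(\omega1_{\mathcal G})\ge1-\eta-\sqrt{11\eta}\ge1-5\sqrt\eta$. Since $\mu\ge q\nu+(1-q-q\eta)\gamma$, part (b) follows.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

\paragraph*{Step 1: A random MPO with small overlaps}
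Put $\chi=\lfloor(r-1)/4\rfloor\ge r/10$. Label an orthonormal basis of the operators on one site by $0,\dots,d^2-1$. On a block of $4h$ sites, consider the basis strings in which
\begin{itemize}
\item the first $h$ symbols form one of $\chi$ fixed words, and so do the last $h$;
\item exactly one of the middle $2h$ symbols is nonzero.
\end{itemize}
Their complex span $\mathcal W$ has dimension $N+1=2h(d^2-1)\chi^2$.

Every element of $\mathcal W$ has bond dimension at most $2\chi$. Indeed, at a cut in an end segment, one side has at most $\chi$ possible strings. At a cut in the middle segment, the terms whose nonzero middle symbol is on the right have $\chi$ possible left strings. The remaining terms have $\chi$ possible right strings.

Let $m=\lfloor n/(8h)\rfloor$ and $D_0=d^{n-1-4hm}$. Draw $B_1,\dots,B_m$ independently and uniformly from the unit sphere of $\mathcal W$, and set
\[
F=|0\rangle\langle1|\otimes B_1\otimes\cdots\otimes B_m\otimes I_{D_0}/\sqrt{D_0}.
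\]
Then $F^2=0$, $\|F\|_F=1$ and $\|F\|\le D_0^{-1/2}$. An independent copy $F'$ satisfies $\E|\ip F{F'}|^{4t}=\binom{N+2t}N^{-m}$. Hence
\[
\|\ip F{F'}\|_{4t}\le e^{-\Lambda},\qquad \Lambda:=\frac{mN}{4t}\log\Big(1+\frac{2t}N\Big)\ge\frac{cP}t\log\Big(1+\frac t{hd^2r^2}\Big).
\]
Also $\Lambda\le m/2\le n/16$, so $D_0\ge d^{n/2-1}\ge e^{2\Lambda}$.

\paragraph*{Step 2: Hiding it}
Let $u=bFg$, which lies in $\mathcal H_0$ and depends only on $g_1$. For any matrix $Q$, the variable $g^\dagger Qg$ has mean $2\tr Q$ and variance $4\|Q\|_F^2$. Take $Q=F^\dagger F'$, for which $\|Q\|_F\le D_0^{-1/2}$. Hypercontractivity, applied to the real and imaginary parts, gives
\[
\|u^\dagger u'\|_k\le b^2\big(2e^{-\Lambda}+CtD_0^{-1/2}\big)\le Cb^2te^{-\Lambda}\qquad(k\le4t).
\]
So \eqref{eq:overlap} holds with $b=ct^{-3/2}e^{\Lambda/2}$, where $c\le1$. We may assume that $b$ exceeds a large absolute constant, since otherwise \eqref{eq:low} is vacuous for a small enough constant there. Then $D_0$ is large, $t^2\le D$ and $b^2\le D$.

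\paragraph*{Step 3: Coherence}
The matrix $Z=(F+F^\dagger)/\sqrt2$ is traceless, has unit Frobenius norm, and has bond dimension at most $4\chi\le r-1$. Thus $I/D+Z\in\setX_r$. For $x=g+bFg$,
\[
x^\dagger Zx=\sqrt2\big(\operatorname{Re}g^\dagger Fg+b\|Fg\|^2\big).
\]
By Chebyshev's inequality, with probability at least $1-\eta$ we have $1\le\|Fg\|^2\le3$, $|g^\dagger Fg|\le b/2$ and $\|g\|^2\le3D$. In that case $\|x\|^2\le12D$, and so $\kappa(x/\|x\|)>b/20$.

Apply Lemma~\ref{lem:hide} with $\mathcal G=\{x\ne0:\kappa(x/\|x\|)>b/20\}$, $q=1-\eta$ and $\rho=I/D$. The open set $\{\kappa>b/20\}$ has $\bar\mu$-measure greater than $1-10^{-3}$. By weak convergence, it contains more than this fraction of some finite $t$-design. Lemma~\ref{lem:spike} completes the proof. \qed

\section{Proof of Theorem \ref{thm:psd}}\label{app:psd}

\paragraph*{Step 1: Hiding a product vector}
Let $\psi=|0\rangle\otimes\psi_2\otimes\cdots\otimes\psi_n$, where the $\psi_j$ are independent uniform unit vectors in the span of $|0\rangle$ and $|1\rangle$. Put $u=\sqrt b\,\psi$ with $b=\lambda M$. The large absolute constant $\lambda$ is chosen in Step 3, and the constant $c$ of the theorem is chosen after it.

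Each $|\psi_j^\dagger\psi_j'|^2$ is uniform on $[0,1]$. Therefore
\[
\|u^\dagger u'\|_k=be^{-\varphi(k)},\qquad\varphi(k)=\frac{n-1}k\log(1+k/2),\qquad\varphi(s)=\Gamma,
\]
where $s=4t$. The function $k^{1/6}\varphi(k)$ decreases for $k\ge1$, because $y/((1+y)\log(1+y))\le5/6$ for $y\ge1/2$. As $\Gamma\ge18$,
\[
\varphi(k)\ge\Gamma(s/k)^{1/6}\ge\Gamma+3\log(s/k)\qquad(1\le k\le s).
\]
So \eqref{eq:overlap} holds if $b\le\eta^2se^\Gamma/400$, which follows from $M\le cte^\Gamma$. Moreover, $18\le\Gamma\le n/\sqrt{8t}$ gives $n\ge72$, $t\le n^2$ and $\Gamma\le n/4$. Hence $t^2\le D$ and $b\le D$.

\paragraph*{Step 2: Exactly one spiked outcome}
Let $\mathcal G$ be the set of $x$ such that $D+1\le\|x\|^2\le4D$ and, for some $\psi$ of the above form,
\[
\|xx^\dagger-b\psi\psi^\dagger\|_\setD\le C\sqrt{bH}.
\]
Consider $x=g+\sqrt b\,\psi$. Its squared norm has mean $2D+b$ and variance at most $8D$. For fixed $\psi$ and $Z\in\setD$,
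\[
\ip{xx^\dagger-b\psi\psi^\dagger}Z=g^\dagger Zg+2\sqrt b\operatorname{Re}\psi^\dagger Zg .
\]
The first term is centered with subexponential norm $O(1)$. The second is a centered Gaussian of variance at most $4b$. Since $b\ge H$, a union bound over $\setD_*$ gives $\nu(\mathcal G)\ge1-\eta$.

Apply Lemma~\ref{lem:hide} with $q=1/M$, and view the outcome law as a mixture. With probability at least
\[
(1-5\sqrt\eta)\Big(1-\frac{1+\eta}M\Big)^{M-1}\ge0.36,
\]
one outcome is $x/\|x\|$ with $x\in\mathcal G$ and the others are independent outcomes of the uniform POVM. For the latter, the variables $X$ of Lemma~\ref{lem:mom} have subexponential norm $O(1)$. Since $M\ge H$, Bernstein's inequality and a union bound over $\setD_*$ show that they contribute at most $C$ to $\|Y\|_\setD$, with probability at least $0.99$. Altogether, with probability at least $0.35$,
\begin{equation}\label{eq:one}
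\|Y-a\lambda\psi\psi^\dagger\|_\setD\le C\sqrt\lambda,\qquad a=\frac{D+1}{\|x\|^2}\in[1/4,1],
\end{equation}
where $C$ does not depend on $\lambda$.

\paragraph*{Step 3: The spike fits better than the state}
Let $\sigma\in\setX_r$ satisfy $\|\sigma-\rho^\star\|_F\le1/2$. Then $Z=(\psi\psi^\dagger-\sigma)/2$ lies in $\setD$. Since $\rho^\star\psi=0$, we have $\psi^\dagger Z\psi\ge1/4$. By \eqref{eq:one},
\[
\|\sigma-Y\|_F^2-\|\psi\psi^\dagger-Y\|_F^2=\|\sigma\|_F^2-1+4\ip YZ\ge\lambda/4-C\sqrt\lambda-1,
\]
which is positive for large $\lambda$.

The event in the theorem is a strict inequality between the distances from $Y$ to two compact sets. It is therefore open in $(w_1,\dots,w_M)$. By Lemma~\ref{lem:hide}(a), it has probability greater than $1/3$ for some finite $t$-design. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

For $Z\in\setD$ we have $\ip{Y-\rho^\star}Z=\frac1M\sum_i(X_i-\E X_i)$, with independent $X_i$ as in Lemma~\ref{lem:mom}.

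(a) Let $k$ be the largest even integer below $t$, so that $k\ge t/2$. Lemma~\ref{lem:mom} gives $\|X_i\|_k\le Ck$. Symmetrization and Khintchine's inequality then give $\|\ip{Y-\rho^\star}Z\|_k\le Ck^{3/2}/\sqrt M$. By Lemma~\ref{lem:norm},
\[
\E\|Y-\rho^\star\|_\setD\le C|\setD_k|^{1/k}k^{3/2}/\sqrt M.
\]
The claim follows from \eqref{eq:basic} and Markov's inequality.

(b) We truncate, as in the Fuk--Nagaev inequality. Let $\tau=c\epsilon$, and let $q$ be a positive integer with $q\le t-4$ and $q\le M\tau^2$. Split $X_i=X_i'+X_i''$, where $X_i'=X_i1\{|X_i|\le1/\tau\}$. Bernstein's inequality gives
\[
\Pr\Big(\Big|\sum_i(X_i'-\E X_i')\Big|>M\tau\Big)\le2e^{-cM\tau^2}.
\]
For $U_i=|X_i''|$ and $1\le j\le q$, Lemma~\ref{lem:mom} gives
\[
\E U_i^j\le\tau^2\,\E|X_i|^{j+2}\le\tau^2(j+4)!\le\tau^2\,120^j\,j!.
\]
In particular $\E U_i\le\tau$. The number $\E(\sum_iU_i)^q/q!$ is the coefficient of $z^q$ in $(1+\sum_{j=1}^q\E U_1^jz^j/j!)^M$. For $0<z\le1/240$ it is therefore at most $z^{-q}\exp(240M\tau^2z)$. Taking $z=q/(240M\tau^2)$ gives $\E(\sum_iU_i)^q\le(240eM\tau^2)^q$. By Markov's inequality,
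\[
\Pr\Big(\sum_iU_i>M\tau\Big)\le(240e\tau)^q\le\epsilon^q .
\]
Thus $|\ip{Y-\rho^\star}Z|\le3\tau$ except with probability $2e^{-cM\tau^2}+\epsilon^q$. Choose $q=\lceil CH/\log(1/\epsilon)\rceil$, which is admissible when $C_0$ is large enough. A union bound over $\setD_*$ and \eqref{eq:basic} finish the proof. \qed

\section{Proof of Corollary \ref{cor:main}}\label{app:cor}

(i) The upper bound is Theorem~\ref{thm:upper}(b). For the lower bounds, let $c_1$ be a small constant and let $n$ be large in terms of $c_1$.

Suppose that $r\ge5$ and $\epsilon\le1/P$. Then $P\le e^{n^{1/4}}$, so $h\le n^{1/4}$. For $t=\lfloor c_1H/\log(1/\epsilon)\rfloor$ we have $t/(hd^2r^2)\ge\sqrt n$ and $t\le H\le\epsilon^{-2}$. The right side of \eqref{eq:low} is then at least $c\epsilon^{5-c/(2c_1)}$. For small $c_1$ this exceeds $\lceil C_0H/\epsilon^2\rceil$.

For fixed $d,r$, take $t=\lfloor c_1n\log n/\log(1/\epsilon)\rfloor\ge\sqrt n$. Then $\Gamma\ge\log(1/\epsilon)/(9c_1)$, and
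\[
te^\Gamma\ge\frac{c_1n\log n}{2\log(1/\epsilon)}\,\epsilon^{-1/(9c_1)} .
\]
If $c_1$ is small in terms of $d,r$, Theorem~\ref{thm:psd} applies with $M=\lceil C_0H/\epsilon^2\rceil$.

(ii) The upper bound is Theorem~\ref{thm:upper}(a). For large $n$ we have $\Gamma\ge\frac15\log n$ when $t\le n$, and $\Gamma\ge\frac32\log n$ when $t\le n/8$. So $te^\Gamma\ge n^{6/5}/8$, and Theorem~\ref{thm:psd} applies with $M=\lfloor cte^\Gamma\rfloor$.

(iii) If $t\ge c_1P$, apply Theorem~\ref{thm:upper}(a) with order $\lfloor c_1P\rfloor$. If $t/P\to0$ along a subsequence, apply Theorem~\ref{thm:all} with order $t'=\max(t,\lceil P/\log n\rceil)$. Then $t'/(hd^2r^2)\ge\sqrt n$, so \eqref{eq:low} grows faster than every power of $n$ along that subsequence.

The arguments for fixed $d,r$ use only Theorems~\ref{thm:psd} and~\ref{thm:upper}. They therefore apply to least squares over MPO states as well. \qed

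\section{Proof of Theorem \ref{thm:svd}}\label{app:svd}

\paragraph*{Step 1: The first steps of TT-SVD cannot see the state}
Fix $\ell<n$, put $D_1=d^{n-\ell}$, and let the true state be $\phi\otimes|0\cdots0\rangle$ with $\phi$ on the first $\ell$ sites. Write the random rotation as $(I\otimes U)W$, where $U$ and $W$ are independent Haar unitaries of sizes $D_1$ and $D$. Condition on $W$.

Conjugating the input by $I\otimes U^\dagger$ multiplies each of its first $\ell$ unfoldings on the right by a unitary. Their left Gram matrices, and hence $\mathcal L_\ell$, are unchanged. So $\mathcal L_\ell$ has the same law as if the fixed $2$-design $\{Wv_k\}$ had been applied to $M$ copies of $\phi\otimes\psi$, with $\psi$ uniform on the unit sphere of $\C^{D_1}$. For the uniform POVM the same conclusion follows from its unitary invariance.

Let $\mathbb P_\phi$ be the law of these $M$ outcomes, averaged over $\psi$. Let $\mathbb Q$ be the law of $M$ outcomes on $I/D$. By \eqref{eq:iso},
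\[
1+\chi^2(\mathbb P_\phi\|\mathbb Q)\le\E\big(1+|\psi^\dagger\psi'|^2\big)^M=\sum_{j=0}^M\binom Mj\binom{D_1+j-1}j^{-1}\le\sum_{j\ge0}(M/D_1)^j .
\]
If $M\le D_1/200$, the total variation distance between $\mathbb P_\phi$ and $\mathbb Q$ is at most $0.04$, for every $W$. Under $\mathbb Q$, the law of $\mathcal L_\ell$ does not depend on $\phi$.

\paragraph*{Step 2: Choosing the state}
Suppose that the estimates in question lie in $\mathcal L'\otimes\C^{D_1\times D_1}$, for a subspace $\mathcal L'$ determined by $\mathcal L_\ell$. Let $\Pi$ be the orthogonal projection onto $\mathcal L'$. The squared error is then at least $1-\|\Pi(\phi\phi^\dagger)\|_F^2$. It suffices to find a product vector $\phi$ with
\begin{equation}\label{eq:phi}
\E_W\E_{\mathbb Q}\|\Pi(\phi\phi^\dagger)\|_F^2\le1/40 .
\end{equation}
Indeed, Markov's inequality and Step 1 then give squared error at least $1/2$ with probability at least $0.91$.

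For (a), let $\ell$ be least with $d^\ell\ge80r$, and let $\mathcal L'=\mathcal L_\ell+\C I$. The projectors onto the $d^\ell$ computational basis vectors are orthonormal, and $\dim\mathcal L'\le2r$. So one of these vectors satisfies \eqref{eq:phi}. Also $D_1>d^{n-1}/(80r)$, so Step 1 applies when $c$ is small.

For (b), let $\ell=10$. The space $\mathcal L_{10}$ is spanned by a product $L_1\otimes\cdots\otimes L_{10}$. If $S$ is Hermitian and nonzero, each $L_j$ is a multiple of a Hermitian matrix. Choose an orthonormal eigenbasis of $L_j$ when it is such a multiple, and the computational basis otherwise. Let $\mathcal L'$ consist of the matrices that are diagonal in the resulting product basis. Then $\mathcal L'\otimes\C^{D_1\times D_1}$ is an algebra containing $I$ and $S$, so it contains every function of $S$. For a uniformly random product vector $\phi$, the mean of $\|\Pi(\phi\phi^\dagger)\|_F^2$ is $(2/3)^{10}<1/40$. Hence some $\phi$ satisfies \eqref{eq:phi}, and Step 1 applies with $D_1=2^{n-10}$. \qed

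\end{document}
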